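\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{rem*}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Mf}{M_{\mathrm f}}
\newcommand{\Mr}{M_{\mathrm r}}
\newcommand{\TN}{T_{\mathrm N}}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\ee}{\mathrm e}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the stability of branched platoons with asymmetric velocity coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identical agents with two integrators, symmetric positional coupling and a velocity coupling that favours the front neighbour. The controllers have arbitrary order and satisfy two frequency-domain conditions, which make every path graph stable. We determine what happens when long paths are joined, in a consistent front-to-rear order, behind a leader with one neighbour. The answer depends on the controllers through a single measure of asymmetry $\Lambda>1$. Each tree has a critical value $\Lambda^*$, given by an explicit recursion. Above it, all networks with sufficiently long paths are stable and have uniformly bounded leader-to-agent gains. Below it, the fraction of path lengths that give an unstable network tends to one. The same instability occurs for every $\Lambda$ if two branches merge. We list the trees with $\Lambda^*=1$ and show that all others have $\Lambda^*\ge\sqrt2$. Finally, reweighting only the junction agents makes every network of this class stable, for all path lengths.
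\end{abstract}

\section{Introduction}

A vehicle in a bidirectional platoon may weight its two neighbours differently, and it matters in which state it does so. Martinec, Herman and \v{S}ebek \cite{MHS} described this by two asymmetric wave transfer functions (AWTFs). They proved that, with two integrators in the agent, asymmetry in position amplifies one of the two travelling waves. The argument is local, so it also covers a \emph{generalized path graph}, that is, a path attached to a larger network.

Asymmetry in velocity alone is beneficial on a path. It improves the stability margin \cite{HB}. It also makes the forward wave faster than the backward one, so that the reflection at the rear end attenuates. This was derived, under conjectures relating paths to rings, in \cite{CHV} and \cite{HMV}. Herman, Knorn and Ahl\'en \cite{HKA} proved stability and linear disturbance scaling for double integrators. They recommended this architecture as a standard and suggested that similar results might hold for other agent models and topologies.

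Less is known once the platoon branches. The waves at an agent with several neighbours are described locally in \cite{MHS15}, with one wave transfer function for both directions. For the ordinary wave equation with switching dampers at the external vertices, the exponentially stable networks are characterized in \cite{CMS}. No vertex supplies energy there, whereas a junction with asymmetric velocity coupling can do so.

This leads to the following questions. If every generalized path graph in a network is locally string stable, which ways of joining them give a stable network? How much velocity asymmetry does a given topology need?

We answer them for networks of long paths, ordered from front to rear, with a leader that has one neighbour, and for controllers satisfying Assumption~\ref{as} below. A tree has a sharp threshold (Theorem~\ref{th:tree}), and it is \emph{weak} asymmetry that destabilizes. Exactly two families of trees tolerate every asymmetry (Theorem~\ref{th:values}). A topology in which branches merge tolerates none (Theorem~\ref{th:cycle}). Hence, the stability result of \cite{HKA} does not carry over to general topologies with the same gains on every link. It does carry over, for all lengths, if the junctions weight their links by a conserved flow (Theorem~\ref{th:flow}).

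Our gain bounds concern the response to the leader, not to disturbances acting on all agents. Three tools come from earlier work. M\"obius recursions were used for mass chains in \cite{YS} and \cite{PY}. The passage from independent phases to incommensurate lengths follows the Hale--Silkowski criterion \cite[Ch.~9]{HVL}. The proof of Theorem~\ref{th:flow} is a wave counterpart of the telescoping energy balance in \cite{HKA}. We prove the versions that we need.

\section{Mathematical preliminaries}

A \emph{network} is a finite directed graph of agents without directed cycles. Parallel links are allowed. A link $u\to v$ means that $u$ is a front neighbour of $v$, and both agents use their mutual distance. The leader $0$ is driven externally and has no incoming link and one outgoing link. Every other agent has an incoming link, so it can be reached from the leader. Its position obeys
\begin{equation}\label{eq:model}
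X_v=\Mf\sum_{u\to v}(X_u-X_v)+\Mr\sum_{v\to w}(X_w-X_v),
\end{equation}
where $\Mf(s)$ and $\Mr(s)$ are the front and rear open loops. On a path, this is the model of \cite{MHS}. We write $\Cp$ for the closed right half-plane and $\Cp^*=\Cp\setminus\{0\}$.

\begin{assumption}\label{as}
In all statements, $\Mf$ and $\Mr$ are real, rational and strictly proper, and the following holds.
\begin{enumerate}[(a)]
\item They have no poles or zeros in $\Cp^*$, both $s^2\Mf$ and $s^2\Mr$ tend to the same $k>0$ as $s\to0$, and $\tau=(\Mf/\Mr)'(0)>0$.
\item For all $s\in\Cp^*$ and real $\theta$,
\[1+\Mf(1-\ee^{-\jmath\theta})+\Mr(1-\ee^{\jmath\theta})\ne0.\]
\item For all $s\in\Cp^*$ and $\kappa\ge0$,
\[(1+\Mf-\Mr)^2+\kappa\Mr\ne0.\]
\end{enumerate}
\end{assumption}

Condition (a) prescribes two integrators, symmetric positional coupling and a stronger velocity coupling to the front. As Lemma~\ref{le:waves} shows, (b) is a strict form of local string stability and (c) restricts the rear-end reflection. Section~\ref{sec:ex} verifies all three for double integrators with PD control and for the example of \cite{MHS}. We measure the asymmetry by
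\begin{equation}
\Lambda=1+k\tau^2/4>1.
\end{equation}

For $X_0=0$, equations (\ref{eq:model}) read $(I+\Mf L_{\mathrm f}+\Mr L_{\mathrm r})X=0$ with constant matrices $L_{\mathrm f}$, $L_{\mathrm r}$. The \emph{poles} of the network are the zeros of
\[\det\left(s^2(I+\Mf L_{\mathrm f}+\Mr L_{\mathrm r})\right).\]
In $\Cp$, they are the closed-loop eigenvalues for minimally realized agents. The network is \emph{stable} if it has no pole in $\Cp$. The origin is never a pole. Indeed, $(L_{\mathrm f}+L_{\mathrm r})x=0$ makes each $x_v$ a mean of its neighbours, with $x_0=0$, so $x=0$ by the maximum principle.

\begin{defn}
An agent is \emph{ordinary} if it has one incoming and one outgoing link. The \emph{skeleton} of a network has the other agents as vertices. Its edges $e\in E$ are the paths between them whose inner agents are ordinary. The length $N_e\ge1$ is the number of links in $e$. The leader's edge is denoted by $e_0$ and its rear vertex by $v_1$.
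\end{defn}

If the skeleton is a tree, each vertex $v\ne0$ is either a \emph{leaf} ($d_v=0$) or a \emph{fork} with $d_v\ge2$ children. We then index each edge by its rear vertex.

\begin{defn}
A skeleton is \emph{uniformly stable} if there are $N_0$ and $C$ such that every network with this skeleton and all $N_e\ge N_0$ is stable and has $\|X_v/X_0\|_\infty\le C$ for every agent $v$. It is \emph{typically unstable} if, among the $L^{|E|}$ networks with $1\le N_e\le L$, the fraction having a pole with positive real part tends to one as $L\to\infty$.
\end{defn}

Clearly, the two properties exclude each other.

\section{Wave transfer functions in a branched network}

\subsection{Waves on one edge}

Number the agents of an edge $u\to v$ of length $N$ by $(0),\dots,(N)$. The characteristic equation of an ordinary agent is
\begin{equation}\label{eq:char}
\Mr x^2-(1+\Mf+\Mr)x+\Mf=0.
\end{equation}
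Its roots are $G_+$ and $1/G_-$, where $G_\pm$ are the AWTFs of \cite{MHS}. When the roots are distinct and nonzero, the solutions on the edge are
\begin{equation}\label{eq:wave}
X_{(n)}=A\,G_+^n+B\,G_-^{N-n}.
\end{equation}
We put $\hat a=1-G_+$ and $\hat b=1/G_--1$. The rear-end reflection found in \cite[Lemma~2]{MHS} is $\TN=\hat a/\hat b$.

\begin{lemma}\label{le:waves}
On some half-plane $\Omega=\{\re s\ge-\epsilon_0\}$, $\epsilon_0>0$, the functions $G_\pm$ and $\TN$ are analytic, have bounded derivatives and vanish at infinity. On $\Omega\setminus\{0\}$, the roots of (\ref{eq:char}) are finite, distinct and different from $0$ and $1$. Moreover:
\begin{enumerate}[i)]
\item $|G_\pm|<1$ on $\Cp^*$.
\item $G_+=1-as+O(s^2)$ and $G_-=1-bs+O(s^2)$, where $a>0$, $b-a=\tau$ and $ab=1/k$.
\item On $\Cp$, $|\TN|<1$ and $\TN$ is never a negative real number. With $t_0=\TN(0)=a/b$,
\begin{equation}\label{eq:Lt}
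\Lambda=(1+t_0)^2/(4t_0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By (b), no root of (\ref{eq:char}) lies on the unit circle for $s\in\Cp^*$. As $s\to\infty$, one root tends to $0$ and the other to $\infty$. Since $\Cp^*$ is connected, one root, $G_+$, is always inside the circle and the other, $1/G_-$, is outside. Simple roots are analytic. This includes $s=\infty$, where $G_+=0$ is a simple root of (\ref{eq:char}) and $G_-=0$ is a simple root of the reversed polynomial.

Near the origin, the substitution $x=1-sy$ gives
\[s^2\Mr\,y^2+s(1+\Mf-\Mr)\,y-1=0.\]
At $s=0$ this is $ky^2+k\tau y-1=0$, with simple roots $a$ and $-b$. Both continue analytically, and the first gives $|x|<1$ for small $s>0$. This proves ii), the analyticity of $\TN$ at $0$, and (\ref{eq:Lt}).

Vieta's formulas give $\hat a\hat b=1/\Mr$ and $\hat b-\hat a=(1+\Mf-\Mr)/\Mr$. Hence
\[\TN+\TN^{-1}-2=(1+\Mf-\Mr)^2/\Mr.\]
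If $|\TN|=1$ or $\TN<0$, the left side is real and nonpositive, which (c) forbids. As $t_0<1$, iii) follows. Finally, a neighbourhood of $\Cp\cup\{\infty\}$ on the Riemann sphere contains a half-plane $\Omega$.
\end{proof}

\subsection{Reflection from a tree}

Let the skeleton be a tree. For complex variables $t$ and $z=(z_v)$ define, starting from the leaves,
\begin{equation}\label{eq:rec}
\begin{aligned}
y_v&=\sum_{w\text{ child of }v}Y_w,\\
D_v&=1+y_v+z_v(t-y_v),\\
Y_v&=\big(t(1+y_v)-z_v(t-y_v)\big)/D_v .
\end{aligned}
\end{equation}
The point $(t,z)$ is \emph{regular} if all $D_v\neq0$. Regular points form an open set. Let $\psi(x)=(t-x)/(1+x)$, an involution for $t\ne-1$. If $y_v\ne-1$ and $T_v=\psi(y_v)$, then
\begin{equation}\label{eq:psi}
D_v=(1+y_v)(1+z_vT_v),\qquad Y_v=\psi(z_vT_v).
\end{equation}
By the next lemma, $T_v$ is the reflection from the whole subtree at $v$.

\begin{lemma}\label{le:tree}
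Let $s\in\Omega\setminus\{0\}$, $t=\TN(s)$, $p_v=G_+^{N_v}$, $q_v=G_-^{N_v}$ and $z_v=p_vq_v$. If $D_w\ne0$ for all $w$ behind $v$, then every solution of (\ref{eq:model}) satisfies, on the edge $u\to v$,
\begin{equation}\label{eq:AB}
D_vA=(1+y_v)X_u,\quad D_vB=p_v(t-y_v)X_u.
\end{equation}
In particular, $s$ is not a pole if $(t,z)$ is regular.
\end{lemma}

\begin{proof}
We prove (\ref{eq:AB}) by induction from the leaves, together with the claim that $X_u-X_{(1)}=\hat bY_vX_u$ if $D_v\ne0$. By the claim for its children, $v$ obeys the equation of an ordinary agent with a fictitious rear neighbour $X_{(N+1)}=X_v-\hat by_vX_v$. Thus (\ref{eq:wave}) extends to $n=N+1$, which gives
\[tp_vA-B=y_v(p_vA+B).\]
Combining this with $A+q_vB=X_u$ yields (\ref{eq:AB}). The claim follows from $X_u-X_{(1)}=\hat b(tA-q_vB)$. At a regular point, $X_0=0$ forces $A=B=0$ on one edge after another.
\end{proof}

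\subsection{A sufficient condition for instability}

Now let the skeleton be arbitrary. To an edge $e=(u\to v)$ assign a variable $\xi_e$, the numbers $p=\ee^{-a\xi_e}$, $q=\ee^{-b\xi_e}$, and the block
\begin{equation}\label{eq:He}
H_e=\frac1{1-pq}\begin{pmatrix}a+bpq&-(a+b)q\\-(a+b)p&b+apq\end{pmatrix}
\end{equation}
in rows and columns $u,v$. Let $H(\xi)$ be the sum of all blocks with the leader's row and column deleted. Let $H'(\xi)$ be the same sum without $e_0$, and let $\mathbf e_1$ be the unit vector of $v_1$.

\begin{lemma}\label{le:unst}
Suppose that, for some $\xi$ with all $\re\xi_e>0$, there are a vector $x$ and a number $Z$ with
\begin{equation}\label{eq:active}
H'(\xi)x=Z\mathbf e_1,\quad x_{v_1}=1,\quad \re Z<-\tau/2.
\end{equation}
Then the skeleton is typically unstable.
\end{lemma}

\begin{proof}
Fix $\ell\in(0,1]^E$ with entries linearly independent over the field $\mathbb Q(a/b)$. Let $\Delta=\det H$. First, we show that $\Delta_\ell(\zeta)=\Delta(\zeta\ell)$ has a zero with $\re\zeta>0$. For $\sigma>0$, put
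\[\mu(\sigma)=\inf\{|\Delta(\xi)|:\re\xi_e\ge\sigma\ell_e\text{ for all }e\}.\]
On each of these sets, $\Delta$ is bounded and Lipschitz. Hence $\mu$ is continuous and nondecreasing. It is positive for large $\sigma$, because $H$ approaches a positive diagonal matrix.

The edge $e_0$ adds $(b+az)/(1-z)$, with $z=\ee^{-(a+b)\xi_{e_0}}$, to the diagonal entry of $v_1$. This function maps $|z|<1$ onto the half-plane with real part above $\tau/2$, so it equals $-Z$ for some such $z$. Then $Hx=0$, where $z=0$ is understood as the limit $\xi_{e_0}\to+\infty$. Thus $\mu$ vanishes for small $\sigma$ and has a largest zero $\sigma_*>0$.

For $\sigma>\sigma_*$, the function $1/\Delta$ is bounded and analytic on the set defining $\mu(\sigma)$. The maximum principle for bounded functions on a half-plane, applied to one variable at a time, gives
\[\mu(\sigma)=\inf_{\theta\in\mathbb R^E}|\Delta(\sigma\ell+\jmath\theta)|.\]
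By continuity, the right side is zero at $\sigma_*$.

Kronecker's theorem states that the real multiples of a vector approximate, modulo $2\pi$, any real vector satisfying all of its integer linear relations. A relation $\sum_e(n_ea+n'_eb)\ell_e=0$ forces $n_ea+n'_eb=0$ for each $e$. Hence the multiples of $(a\ell_e,b\ell_e)_e$ approximate every $(a\theta_e,b\theta_e)_e$, and there are real $\omega_i$ with $\Delta_\ell(\sigma_*+\jmath\omega_i)\to0$. By Montel's theorem, a subsequence of $\Delta_\ell(\cdot+\jmath\omega_i)$ converges locally uniformly in $\re\zeta>0$. The limit vanishes at $\sigma_*$ but not for $\re\zeta>\sigma_*$. By Hurwitz's theorem, $\Delta_\ell$ has a zero $\zeta_0$ with $\re\zeta_0>0$.

Next, take $N_e=\lceil L\ell_e\rceil$, $s=\zeta/L$ with $\re\zeta>0$, and $X_0=0$. On each edge, with $p=G_+^{N_e}$ and $q=G_-^{N_e}$,
\[A=\frac{X_u-qX_v}{1-pq},\qquad B=\frac{X_v-pX_u}{1-pq}.\]
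The differences at its two ends are
\begin{align*}
X_u-X_{(1)}&=\hat aA-\hat bqB,\\
X_v-X_{(N_e-1)}&=(1-G_-)B-(G_+^{-1}-1)pA.
\end{align*}
Insert them into the equations of the skeleton vertices and divide by $s\Mr$. As $L\to\infty$, we have $1/(s\Mr)\to0$, $\Mf/\Mr\to1$, $p\to\ee^{-a\zeta\ell_e}$ and $q\to\ee^{-b\zeta\ell_e}$. By Lemma~\ref{le:waves}~ii), the matrix of these equations tends to $H(\zeta\ell)$, locally uniformly in $\zeta$. By Hurwitz's theorem, it is singular near $\zeta_0$ for all large $L$. So the network has a pole $(\zeta_0+o(1))/L$.

Finally, almost every $\ell$ has the required independence. If $\ell$ is uniformly distributed in $(0,1]^E$, then $(\lceil L\ell_e\rceil)_e$ is uniformly distributed in $\{1,\dots,L\}^E$. Dominated convergence completes the proof.
\end{proof}

\section{Implications for the tree topology}

\subsection{The critical asymmetry}

For $\Lambda>1$, let $f(\lambda)=\lambda/(\lambda+\Lambda)$ and $f(\infty)=1$.

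\begin{defn}
Put $\lambda_v=0$ at each leaf. At a fork $v$, with sums over its children, put
\begin{equation}\label{eq:load}
\begin{aligned}
F_v&=\sum_w f(\lambda_w),\\
\lambda_v&=\max\Big\{d_v-1+\sum_w\lambda_w,\ \frac{\Lambda F_v}{1-F_v}\Big\},
\end{aligned}
\end{equation}
with $\lambda_v=\infty$ if $F_v\ge1$. The value $\Lambda$ is \emph{admissible} if $F_v<1$ at every fork. The \emph{critical asymmetry} $\Lambda^*\ge1$ of the tree is the infimum of the admissible values.
\end{defn}

The second entry of the maximum is $f^{-1}(F_v)$. As $\Lambda\to\infty$, all $\lambda_v$ stay bounded and $F_v\to0$, so $\Lambda^*$ is finite. It depends only on the tree.

\begin{lemma}\label{le:mono}
A value $\Lambda>1$ is admissible if and only if $\Lambda>\Lambda^*$. If $1<\Lambda<\Lambda^*$, then $F_v>1$ at some fork.
\end{lemma}

\begin{proof}
The admissible values form an open set. It therefore suffices to show that, if all $F_v\le1$ at $\Lambda$, then every $\Lambda'>\Lambda$ is admissible.

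For fixed finite $\lambda_w$, not all zero, put $x=1/\Lambda$, $g_w=\lambda_w/(1+x\lambda_w)$ and $g=\sum g_w$. The reciprocal of $\Lambda F_v/(1-F_v)$ is $1/g-x$. Its derivative in $x$ is $\sum g_w^2/g^2-1\le0$. So, while $F_v<1$, the value $\lambda_v$ is nonincreasing in $\Lambda$. It is also nondecreasing in each $\lambda_w$.

Let primes denote the values at $\Lambda'$. Suppose that $\lambda'_w\le\lambda_w$ and $\lambda'_w<\infty$ for the children of $v$. Then $F'_v<F_v$ unless both are zero, so $F'_v<1$. Hence $\lambda'_v<\infty$ and, by the above, $\lambda_v'\le\lambda_v$. Induction from the leaves finishes the proof.
\end{proof}

The number $\lambda_v$ encodes the largest low-frequency reflection that the subtree at $v$ can produce.

\begin{lemma}\label{le:disc}
Let $t=t_0$ and $\gamma_-=(1-t_0)/2$.
\begin{enumerate}[i)]
\item If $\Lambda$ is admissible, then $(t_0,z)$ is regular whenever all $|z_v|\le1$.
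\item Let $v$ be a fork such that $F_w\le1$ at all forks behind it. Then there are signs $z_w=\pm1$, $w\ne v_1$, for which $D_w\ne0$ for all $w\neq v_1$ and $y_{v_1}=-\gamma_-F_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma_+=2t_0/(1-t_0)$. As $\rho$ runs through $[t_0,1)$,
\[\lambda=\frac{(1+t_0)(\rho-t_0)}{2t_0(1-\rho)}\]
runs through $[0,\infty)$. By (\ref{eq:Lt}),
\[\lambda+\Lambda=\frac{(1-t_0^2)(1+\rho)}{4t_0(1-\rho)}.\]
It follows that $\psi(\rho)=-\gamma_-f(\lambda)$ and $\psi(-\rho)=\gamma_+(1+\lambda)$. Hence $\psi$ maps $\{|x|\le\rho\}$ onto the closed disc $K(\lambda)$ with the real diameter
\[[-\gamma_-f(\lambda),\ \gamma_+(1+\lambda)].\]
If $F_v<1$, the sum of the discs $K(\lambda_w)$ over the children of $v$ is the disc with the diameter
\begin{equation}\label{eq:sum}
\Big[-\gamma_-F_v,\ \gamma_+\Big(d_v+\sum_w\lambda_w\Big)\Big].
\end{equation}
By (\ref{eq:load}), this interval lies in the diameter of $K(\lambda_v)$ and shares an endpoint with it.

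i) At a leaf, $y_v=0$ is the left endpoint of $K(0)$. If $y_v\in K(\lambda_v)$, then $|T_v|\le\rho<1$ for the corresponding $\rho$. By (\ref{eq:psi}), $D_v\ne0$ and $Y_v\in K(\lambda_v)$. Induction using (\ref{eq:sum}) proves i).

ii) The choice $z_w=1$ always gives $D_w=1+t_0$ and $Y_w=y_w$. If $y_w$ is an endpoint of $K(\lambda_w)$, the choice $z_w=-1$ gives $D_w\ne0$ and makes $Y_w$ the other endpoint.

We claim that, for $w$ behind $v$, signs can produce $Y_w=-\gamma_-f(\lambda_w)$, and also $Y_w=\gamma_+(1+\lambda_w)$ if $\lambda_w<\infty$. This holds at a leaf. At a fork with $F_w<1$, the claim for the children lets $y_w$ be either endpoint of (\ref{eq:sum}). One of them is an endpoint of $K(\lambda_w)$, and $z_w=\pm1$ gives both values. If $F_w=1$, take $y_w=-\gamma_-$ and $z_w=1$.

Thus we can arrange $y_v=-\gamma_-F_v$. Put $z=1$ on all remaining edges. The other branches then contribute zero, and $y_{v_1}=y_v$.
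\end{proof}

We can now state the main result.

\begin{theorem}\label{th:tree}
Let Assumption~\ref{as} hold and let the skeleton be a tree.
\begin{enumerate}[i)]
\item It is uniformly stable if and only if $\Lambda>\Lambda^*$. In that case, there are $N_0$ and $c>0$ such that all poles satisfy $\re s<-c/\max_eN_e$ whenever all $N_e\ge N_0$.
\item If $\Lambda<\Lambda^*$, it is typically unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
First, let $\Lambda>\Lambda^*$. Consider the compact sets
\begin{align*}
\mathcal K_1&=\{(t_0,z):\text{all }|z_v|\le1\},\\
\mathcal K_2&=\{(\TN(s),0):s\in\Cp\cup\{\infty\}\}.
\end{align*}
The points of $\mathcal K_1$ are regular by Lemmas~\ref{le:mono} and~\ref{le:disc}. On $\mathcal K_2$, we have $Y_v=t$ and $D_v=1+d_vt$, which is nonzero by Lemma~\ref{le:waves}~iii). Choose $\delta\in(0,1)$ so that the closed $\delta$-neighbourhoods of both sets, in the maximum norm, are regular. All $y_v$ and $1/D_v$ are bounded there.

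Choose $\epsilon\in(0,\epsilon_0)$ with $|\TN(s)-t_0|\le\delta$ for $|s|\le\epsilon$. Then choose $N_0$ with $|G_+G_-|^{N_0}\le\delta/2$ on $\Cp\cap\{|s|\ge\epsilon\}$. Let $N_0\le N_e\le\bar N$ for all $e$, and let $\re s\ge-c/\bar N$. The derivatives in Lemma~\ref{le:waves} are bounded, so $|G_\pm(s)|\le1+O(c/\bar N)$. For a small $c$ independent of the lengths, we obtain:
\begin{itemize}
\item $|G_\pm(s)|^{2n}\le1+\delta$ for $0\le n\le\bar N$;
\item if $|s|\ge\epsilon$, then $|G_+G_-|^{N_0}\le\delta$ and $\TN(s)$ is within $\delta$ of $\TN(\Cp)$.
\end{itemize}
Hence $(\TN(s),z(s))$ is within $\delta$ of $\mathcal K_1$ if $|s|\le\epsilon$, and of $\mathcal K_2$ otherwise. By Lemma~\ref{le:tree}, $s$ is not a pole. By (\ref{eq:wave}) and (\ref{eq:AB}), $|X_{(n)}|\le C'|X_u|$ on each edge, with $C'$ independent of $s$ and of the lengths. The number of edges is fixed, so the skeleton is uniformly stable.

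Second, suppose that $F_v>1$ at some fork. By Lemma~\ref{le:mono}, this covers $\Lambda<\Lambda^*$. Apply Lemma~\ref{le:disc}~ii) to a rearmost such fork. By continuity, $\re y_{v_1}<-\gamma_-$ and $D_w\neq0$ also hold for some $z$ with $0<|z_w|<1$, $w\ne v_1$. Write $z_w=\ee^{-(a+b)\xi_w}$. Put $x_{v_1}=1$ and, along each further edge $e=(u\to w)$,
\[x_w=\ee^{-a\xi_w}(1+t_0)x_u/D_w.\]
Substitution into (\ref{eq:He}) gives
\[H_e\begin{pmatrix}x_u\\x_w\end{pmatrix}=b\begin{pmatrix}Y_wx_u\\-y_wx_w\end{pmatrix}.\]
Therefore $H'x=by_{v_1}\mathbf e_1$. Since $b\gamma_-=\tau/2$, Lemma~\ref{le:unst} shows that the skeleton is typically unstable.

In the remaining case, $\max_vF_v=1$. Lemma~\ref{le:disc}~ii) gives signs with $y_{v_1}=-\gamma_-$, and $z_{v_1}=-1$ then gives $D_{v_1}=0$. Take $N_w=L$ where the sign is $-1$ and $N_w=2L$ where it is $+1$. At $s=\jmath\pi/((a+b)L)$, the numbers $z_w(s)$ tend to these signs as $L\to\infty$. Thus $D_{v_1}\to0$, while $|p_{v_1}|\to1$ and $t\to t_0$. By (\ref{eq:AB}), $D_{v_1}X_{v_1}=p_{v_1}(1+t)X_0$, so no uniform bound exists.
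\end{proof}

The mechanism can be pictured as follows. For the path that leads to it, a large group of branches resembles a fixed end. For several branches moving together, their common fork resembles a free end. A path between two such forks is then a platoon anchored at its rear, for which the asymmetry points the wrong way. Recursion (\ref{eq:load}) decides when this effect outweighs the losses at the leaves.

\subsection{Values of the critical asymmetry}

Call two vertices \emph{unrelated} if neither is behind the other. A tree is of \emph{type A} if it has no two unrelated forks. It is of \emph{type D} if it has exactly one pair of unrelated forks and each of them has exactly two children, both leaves. The names refer to the Dynkin diagram formed by the leader and the forks.

\begin{theorem}\label{th:values}
Let the skeleton be a tree with $m$ leaves.
\begin{enumerate}[i)]
\item Trees of types A and D have $\Lambda^*=1$. All other trees have $\Lambda^*\ge\sqrt2$, and $\sqrt2$ is attained with $m=5$.
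\item $\Lambda^*\le\max\{1,m-3\}$.
\item For the complete binary tree with $m=2^n$, $n\ge2$,
\[\Lambda^*=(2^{\lfloor n/2\rfloor}-1)(2^{\lceil n/2\rceil}-1).\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m_v$ count the leaves of the subtree at $v$. If $\Lambda$ is admissible, (\ref{eq:load}) gives $\lambda_v\ge m_v-1$ and $f(\lambda_v)\ge\sum_wf(\lambda_w)$. Hence every set $U$ of pairwise unrelated vertices, other than the leader, satisfies
\begin{equation}\label{eq:anti}
\sum_{v\in U}f(m_v-1)\le f(\lambda_{v_1})<1.
\end{equation}

i) In types A and D, either at most one child of a fork $v$ is a fork, or exactly two are and both have $\lambda=1$. By induction, $F_v$ is $0$, or $f(\lambda_w)<1$, or $2/(1+\Lambda)<1$. So every $\Lambda>1$ is admissible.

Conversely, let some $\Lambda\le\sqrt2$ be admissible. The inequality $f(1)+f(2)<1$ is equivalent to $\Lambda^2>2$. By (\ref{eq:anti}), any two unrelated forks therefore both have $m_v=2$. Forks with $m_v=2$ are pairwise unrelated, and there are at most two of them because $3f(1)>1$. So the tree is of type A or D. If the children of $v_1$ are two forks, whose children are two and three leaves, then $F_{v_1}=f(1)+f(2)$ and $\Lambda^*=\sqrt2$.

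ii) Let $\Lambda>\max\{1,m-3\}$. We show by induction that $f(\lambda_v)\le(m_v-1)f(1)$. The hypothesis for the children gives
\[F_v\le(m_v-d_v)f(1)\le(m-2)/(1+\Lambda)<1.\]
Since $f$ is subadditive, $f(\lambda_v)\le(d_v-1)f(1)+F_v$, as required.

iii) For the vertices at height $i$, (\ref{eq:anti}) gives $2^{n-i}f(2^i-1)<1$, that is,
\[\Lambda>(2^i-1)(2^{n-i}-1).\]
Conversely, suppose that this holds for all $0\le i\le n$. The inequality $2f(\lambda)\ge f(2\lambda+1)$ is equivalent to $\lambda(2\lambda+1)\ge\Lambda$, so it persists as $\lambda$ grows. Thus the first entry in (\ref{eq:load}) is the maximum up to some height $i$, where $\lambda=2^i-1$ and all $F_v$ so far are below one. At each greater height $l\le n$, we have $F_v=2^{l-i}f(2^i-1)<1$. So $\Lambda$ is admissible. The strongest condition is the one with $i=\lfloor n/2\rfloor$.
\end{proof}

By iii), the bound in ii) is asymptotically sharp. In view of (\ref{eq:Lt}), a large binary tree needs a forward wave about $4m$ times faster than the backward one.

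\section{Topologies with merging branches}

If the skeleton is not a tree, it has a cycle when the directions are ignored, possibly formed by two parallel edges. In other words, two branches meet again.

\begin{theorem}\label{th:cycle}
Under Assumption~\ref{as}, every skeleton that is not a tree is typically unstable.
\end{theorem}

\begin{proof}
We construct the data for Lemma~\ref{le:unst}. Order the vertices so that each edge leads to a later vertex. Let $v$ be the first vertex on a cycle. It is not the leader. Delete $v$, and let $\mathcal C$ be the connected component containing the rest of that cycle. There are $d\ge2$ edges between $v$ and $\mathcal C$, which we call cut edges. Each lies on a cycle, so each is directed from $v$ into $\mathcal C$. No edge leaves $\mathcal C$. Hence $0,v_1\notin\mathcal C$, and every vertex outside $\mathcal C\cup\{0\}$ is reached from $v_1$ without a cut edge.

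Put $h=(b-a)/2=\tau/2$ and $g=(a+b)/2$. For $\xi_e=\jmath\theta$ with $\sin g\theta\ne0$, the block (\ref{eq:He}) is $\operatorname{diag}(-h,h)-\jmath J_e$, where
\[J_e=\frac{g}{\sin g\theta}\begin{pmatrix}\cos g\theta&-\ee^{-\jmath h\theta}\\-\ee^{\jmath h\theta}&\cos g\theta\end{pmatrix}\]
is Hermitian. So $H'x=Z\mathbf e_1$ and $x_{v_1}=1$ imply
\begin{equation}\label{eq:energy}
\re Z=h\sum_{(u\to w)\ne e_0}\big(|x_w|^2-|x_u|^2\big).
\end{equation}
We choose the phases so that the waves entering $\mathcal C$ partly cancel.

Since $0<\pi a/g<\pi$, there is an integer $n$ such that $\nu=\ee^{-\jmath\pi na/g}$ has $\re\nu<0$. Select one cut edge $e_*$ and put $c_{e_*}=1$. Put $c_e=1/(d-1)$ on the other cut edges and $c_e=\Gamma>0$ on the remaining edges. Let $\theta_e=\epsilon/c_e$, except that $\theta_{e_*}=\pi n/g+\epsilon$. As $\epsilon\to0$, the matrix $\jmath\epsilon H'(\jmath\theta)$ tends to the matrix of the Hermitian form
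\[Q(x)=\sum_{e=(u\to w)\ne e_0}c_e|x_w-\nu_ex_u|^2,\]
where $\nu_{e_*}=\nu$ and $\nu_e=1$ otherwise.

By connectivity, $Q$ is positive definite on $\{x_{v_1}=0\}$. So, for small $\epsilon$, the submatrix of $H'$ without $v_1$ is invertible. The equations $H'x=Z\mathbf e_1$, $x_{v_1}=1$ then determine $x$ and $Z$, and $x$ tends to the minimizer of $Q$ subject to $x_{v_1}=1$.

Now let $\Gamma\to\infty$. The minimum is at most $|1-\nu|^2$, so the minimizers stay bounded and their differences across non-cut edges tend to zero. Any limit equals $1$ outside $\mathcal C$. On $\mathcal C$, it is the constant $x_{\mathcal C}$ minimizing $|x_{\mathcal C}-\nu|^2+|x_{\mathcal C}-1|^2$. Thus $x_{\mathcal C}=(1+\nu)/2$ and $|x_{\mathcal C}|^2=(1+\re\nu)/2<1/2$. The right side of (\ref{eq:energy}) tends to
\[hd\,(|x_{\mathcal C}|^2-1)<-hd/2\le-h.\]
Fix a large $\Gamma$ and then a small $\epsilon$, so that $\re Z<-\tau/2$. Since the submatrix is invertible, this persists when all $\xi_e$ are moved slightly into the open right half-plane. Hence (\ref{eq:active}) holds.
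\end{proof}

Theorems~\ref{th:tree}--\ref{th:cycle} together settle the case of weak asymmetry.

\begin{corollary}\label{co}
Let Assumption~\ref{as} hold with $k\tau^2<4(\sqrt2-1)$. Then the trees of types A and D are uniformly stable, and every other skeleton is typically unstable.
\end{corollary}

\section{Weighted junctions}

The instability can be removed without changing any ordinary agent. A \emph{flow} assigns $\phi_{uv}>0$ to each link so that the incoming and outgoing totals agree at each agent that has both kinds of links. Let $\phi_v$ be the incoming total. We replace (\ref{eq:model}) by
\begin{equation}\label{eq:flow}
\begin{aligned}
X_v={}&\Mf\sum_{u\to v}\frac{\phi_{uv}}{\phi_v}(X_u-X_v)\\
&+\Mr\sum_{v\to w}\frac{\phi_{vw}}{\phi_v}(X_w-X_v).
\end{aligned}
\end{equation}
A flow always exists: the leader sends $1$, and each agent divides what it receives equally among its outgoing links. In a tree, a fork then uses the mean of its rear errors instead of their sum.

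\begin{theorem}\label{th:flow}
Under Assumption~\ref{as}, the system (\ref{eq:flow}) is stable for every network, every flow and all lengths. If the skeleton is a tree and there are $n$ forks ahead of an agent $v$, then
\[\Big\|\frac{X_v}{X_0}\Big\|_\infty\le\Big(\frac{1+\|\TN\|_\infty}{1-\|\TN\|_\infty}\Big)^{n+1},\]
where $\|\TN\|_\infty<1$.
\end{theorem}

\begin{proof}
The origin is excluded by the maximum principle as before. Let $s\in\Cp^*$ and $X_0=0$. On a link $u\to v$, define
\[\alpha=X_u-G_-X_v,\quad\beta=X_v-G_+X_u,\]
and $\Phi=|\alpha|^2-|\beta|^2$.

Fix an agent $v\neq0$. Let the superscripts ``in'' and ``out'' denote $\phi$-weighted means over its incoming and outgoing links. For $X$, these are the means of the neighbours' positions, and $V^{\rm in}$, $V^{\rm out}$ are the corresponding variances. Multiplying (\ref{eq:flow}) by $G_-/\Mr$ and using Vieta's formulas gives
\[(1+G_+G_-)X_v=G_+X^{\rm in}+G_-X^{\rm out}.\]
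Hence $\alpha^{\rm out}=G_+\alpha^{\rm in}$ and $\beta^{\rm in}=G_-\beta^{\rm out}$. Also,
\begin{align*}
\Phi^{\rm in}&=|\alpha^{\rm in}|^2-|\beta^{\rm in}|^2+(1-|G_+|^2)V^{\rm in},\\
\Phi^{\rm out}&=|\alpha^{\rm out}|^2-|\beta^{\rm out}|^2-(1-|G_-|^2)V^{\rm out}.
\end{align*}
The incoming mean of $|\alpha|^2$ is $|\alpha^{\rm in}|^2+V^{\rm in}$. Since $|G_-|<1$, it follows that
\begin{equation}\label{eq:flux}
\sum_{\rm in}\phi\,\Phi-\sum_{\rm out}\phi\,\Phi\ge(1-|G_+|^2)\sum_{\rm in}\phi\,|\alpha|^2.
\end{equation}
If $v$ has no outgoing link, its equation has the same form with $X^{\rm out}=X_v$. Then $\beta^{\rm in}=\TN G_+\alpha^{\rm in}$, and (\ref{eq:flux}) holds because $|\TN|<1$.

Sum (\ref{eq:flux}) over all $v\ne0$. On the left, only the leader's link $0\to w$ remains, and there $\Phi=(|G_-|^2-1)|X_w|^2\le0$. So $\alpha=0$ on every link. As $G_-\ne0$ and $X_0=0$, all positions vanish, and $s$ is not a pole.

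For a tree, Lemma~\ref{le:tree} holds with $y_v$ equal to the weighted mean of the $Y_w$. For $t=\TN(s)$, the set $\psi(\{|x|\le|t|\})$ is a disc containing $0$. By convexity and (\ref{eq:psi}), it contains all $y_v$ and $Y_v$, so $|T_v|\le|t|$. Now (\ref{eq:AB}) gives $|A|\le|X_u|/(1-|t|)$ and $|B|\le|t||A|$. Multiplying over the $n+1$ edges proves the bound. Finally, $\|\TN\|_\infty<1$ by Lemma~\ref{le:waves}.
\end{proof}

\begin{rem*}
The total rear weight $1$ cannot be raised if all trees are to be stable. In the complete binary tree with $2^n$ leaves, let each fork give the weight $\sigma/2$ to each rear link, where $\sigma>1$. This multiplies the sums in (\ref{eq:rec}) and the first rows of the blocks (\ref{eq:He}) by $\sigma/2$, and the proof of Lemma~\ref{le:unst} is unchanged. Take $z=-1$ on the last two generations of edges and $z=1$ elsewhere. The rearmost forks have $y=\gamma_+\sigma$ and $Y=-\gamma_-f(\sigma-1)$, so
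\[y_{v_1}=-\gamma_-\sigma^{n-1}f(\sigma-1).\]
For large $n$ this is below $-\gamma_-$. The tree is then typically unstable, as in the proof of Theorem~\ref{th:tree}.
\end{rem*}

\section{Examples}\label{sec:ex}

\subsection{Double integrators}

Let $\Mf=(k_{\rm f}s+k)/s^2$ and $\Mr=(k_{\rm r}s+k)/s^2$ with $k>0$ and $k_{\rm f}>k_{\rm r}>0$. Condition (a) holds, and
\[\Lambda=1+(k_{\rm f}-k_{\rm r})^2/(4k).\]
Put $r=1-\cos\theta$. For $r=0$, (b) is trivial. For $r>0$, its left side multiplied by $s$ is
\[s+2kr/s+(k_{\rm f}+k_{\rm r})r+\jmath(k_{\rm f}-k_{\rm r})\sin\theta,\]
which has a positive real part. Condition (c) holds because $(s+k_{\rm f}-k_{\rm r})^2+\kappa(k_{\rm r}s+k)$ is a quadratic with positive coefficients.

If instead $k_{\rm f}=k_{\rm r}$, every network is stable, since $L_{\rm f}+L_{\rm r}$ is symmetric and positive definite. The five-leaf tree of Theorem~\ref{th:values} is therefore stable without asymmetry, typically unstable for
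\[0<k_{\rm f}-k_{\rm r}<2\sqrt{(\sqrt2-1)k},\]
and uniformly stable above the upper limit.

\subsection{Friction and PI control}

The design that performs best in the simulations of \cite{MHS} is
\[\Mf=\frac{4s+4}{s^2(s+3)},\qquad\Mr=\frac{2.5s+4}{s^2(s+3)}.\]
It satisfies (a) with $k=4/3$ and $\tau=3/8$. For $r>0$, condition (b) concerns the polynomial
\[s^3+3s^2+(6.5r+\jmath\eta\sin\theta)s+8r\]
at $\eta=1.5$; compare \cite[Theorem~4]{HMV}. It is Hurwitz at $\eta=0$. A root $\jmath\omega$ requires $\omega^2=6.5r$ and $11.5r=|\eta\omega\sin\theta|\le\eta\sqrt{13}\,r$, which is impossible for $0\le\eta\le1.5$. So (b) holds. Condition (c) concerns
\[(s^2+3s+1.5)^2+\kappa(s+3)(2.5s+4).\]
Its coefficients are positive and its third Hurwitz determinant is $486+324\kappa+40.25\kappa^2>0$, so (c) holds too.

Here $\Lambda=67/64<\sqrt2$. By Corollary~\ref{co}, this design is uniformly stable exactly on the trees of types A and D. For the five-leaf tree, $t_0\approx0.651$ and $F_{v_1}\approx1.145$. With long paths of suitable lengths, the first fork reflects a slow wave with the gain $\psi(-\gamma_-F_{v_1})\approx1.06$, although each leaf reflects it with the gain $0.65$.

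\section{Conclusions}

Local string stability of all paths does not make a branched network stable. For the controllers and networks considered here, and long paths, the outcome is decided by the skeleton and by one number computed from the controllers. Trees have a sharp threshold, which is trivial only for two families, and merging branches are typically unstable at every level of asymmetry. Weighting the junctions by a flow restores stability in all cases. For the unweighted model, our proofs give no explicit value of the lengths at which the asymptotic behaviour sets in, and they do not classify networks with short paths.

\end{document}
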